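# The asymptotic behaviour of the minimal total expected cost in multi-item inventory theory: Iglehart's conjecture under continuous review

Claude

*Autonomous unpublished manuscript*

## 0. Summary.

We study an inventory of any number of items, with joint set-up costs, linear purchase costs and backlogging. The holding and shortage cost is Lipschitz, grows linearly, and is separable apart from a smooth term. Let the stock be reviewed continuously, and let the cumulative demand be any Lévy process with finite positive mean. We prove that the minimal expected cost over a horizon $T$, minus a suitable multiple of $T$, has a finite limit if and only if the negative part of the demand has a finite third moment.

In particular, the limit exists for every non-negative demand and every Brownian demand, however degenerate. No irreducibility or aperiodicity is assumed. For periodic review we prove the same equivalence when the demand vector can be arbitrarily close to zero, or can be arbitrarily large in all items at once.

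## 1. *Introduction.*

Iglehart [9] conjectured that, for one item with a positive set-up cost, the minimal $n$-period cost minus $n$ times the minimal average cost converges. Hordijk and Tijms [6] proved this under a positivity condition on the demand; see also [7, 8]. They first extended a finite state theorem of Lanery [13] and Schweitzer to denumerable state spaces. They then verified its assumptions from the optimality of $(s,S)$ policies and the aperiodicity of the stock process. Later convergence theorems for value iteration, such as [1, 15, 16], also rest on the recurrence structure of the controlled chains.

For several items with joint set-up costs neither tool is available. Optimal policies have no simple form even for two items [10], and they are poorly understood even for constant demand [5, 17]. Moreover, the stock process can be periodic, as in the economic lot size model. It can also be random in some directions and deterministic in others.

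We show that under continuous review the conjecture nevertheless holds, and that in our model the only obstruction is a heavy tail of returned goods (theorem 2). As a consequence, rolling horizon procedures are asymptotically optimal. We know of no earlier convergence theorem for this model. We do not obtain a formula for the limit or a rate of convergence.

The proof has two parts. First, any oscillation of the minimal cost must be carried along exactly by an optimally controlled stock process, which thus acts as a clock. Second, order quantities can be adjusted slightly in either direction, and this leaves no room for a clock.

The first part develops the comparison argument of [13] and [6]. Maximizing a functional of time translates is an idea of Barles and Souganidis [2]. The second part is modelled on a fact from the weak KAM theory behind Fathi's theorem [4]: solutions which share an optimal path have the same gradient along it. The convergence theorems of [2, 4] and their extensions to degenerate diffusions [3, 14] concern Hamilton–Jacobi equations on a compact space, and do not cover impulse control.

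Section 2 states a general convergence criterion, which is proved in the appendix. Section 3 treats the inventory model.

## 2. *A convergence criterion in dynamic programming.*

Let the state space $I$ be a metric space whose closed balls are compact, and fix $x_0\in I$. Time may be continuous or discrete. In the discrete case all time variables are integers.

For each $x\in I$ and $r>0$ a class $\mathcal P(x,r)$ of policies for the interval $[0,r)$ is given. A policy $R$ determines a finite expected cost $J_r(x,R)$ and the distribution of the state $X_r$. We are also given finite functions $v_t$ on $I$, $t\ge t_0$, which represent the minimal costs for the horizon $t$.

*Assumption 1. For each compact $B\subset I$, $v_t(x)$ is uniformly continuous on $\{t\ge t_0\}\times B$. There is a constant $N$ such that*
$$\limsup_{t\to\infty}|v_{t+s}(x)-v_t(x)|\le N|s|\qquad\text{for all } s \text{ and } x.$$

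*Assumption 2. There is a continuous function $w$ such that $|v_t(x)-v_t(x_0)|\le w(x)$ for all $t,x$, and $E_Rw(X_r)<\infty$ for each policy. Moreover,*
$$v_{t+r}(x)=\inf_{R\in\mathcal P(x,r)}\{J_r(x,R)+E_Rv_t(X_r)\}.\tag{2.1}$$

*Assumption 3. The infimum in (2.1) may be restricted to a subclass $\mathcal P_0(x,r)$, independent of $t$, with the following properties.*

- *For each $x$, as $r$ and $R\in\mathcal P_0(x,r)$ vary, the distributions of $X_r$ are tight and the variables $w(X_r)$ are uniformly integrable.*
- *There is a compact set $B_0$ such that for each $x$ there is an $r$ with $P_R\{X_r\in B_0\}\ge\frac12$ for all $R\in\mathcal P_0(x,r)$.*

These assumptions allow both periodicity and several recurrent classes. By lemma 4 in the appendix they have the following consequences.

There is a constant $g$ such that $v_t(x_0)-gt$ is bounded. Let $\Omega$ be the set of all locally uniform limits
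$$u(s,x)=\lim_{k\to\infty}\{v_{t_k+s}(x)-g(t_k+s)\},\qquad t_k\to\infty,\quad -\infty<s<\infty.\tag{2.2}$$
This set is non-empty and compact. Together with $u$ it contains each translate $u_r(s,x)=u(s-r,x)$. Each $u\in\Omega$ is bounded in absolute value by a constant plus $w(x)$, and satisfies
$$u(s,x)+gr=\inf_{R\in\mathcal P(x,r)}\{J_r(x,R)+E_Ru(s-r,X_r)\},\tag{2.3}$$
where again $\mathcal P_0$ may replace $\mathcal P$.

Define the *profile* of $(u,x)\in\Omega\times I$ by
$$p[u,x](s)=u(s,x)-u(0,x).$$

**Theorem 1.** *Under assumptions 1–3 there is a non-empty set $\Gamma\subset\Omega\times I$ such that each $(u,x)\in\Gamma$ has the following properties.*

*(a) If $(u',y)\in\Omega\times I$ and $p[u',y]\ge p[u,x]$, then the two profiles are equal and $(u',y)\in\Gamma$.*

*(b) Let $r>0$, and let $R_k$ be a minimizing sequence in (2.3) for $s=0$. Then, for every $s$,*
$$E_{R_k}\big|p[u_r,X_r](s)-p[u,x](s)\big|\to0,$$
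*and $R_k$ is a minimizing sequence in (2.3) for every $s$.*

*(c) If $p[u,x]\equiv0$, then $v_t-gt$ converges locally uniformly on $I$. Its limit $v$ satisfies $v(y)+gr=\inf_R\{J_r(y,R)+E_Rv(X_r)\}$ for all $y$ and $r$.*

We shall also use the following observation:
$$\text{if } p[u_r,y]=p[u,y],\text{ then } u(s-r,y)=u(s,y)\text{ for all } s.\tag{2.4}$$
Indeed, the hypothesis says that $u(s-r,y)-u(s,y)$ does not depend on $s$. Since $u(\cdot,y)$ is bounded, this constant is zero.

## 3. *A limit theorem in multi-item inventory theory.*

There are $d$ items. For vectors, inequalities, maxima $\vee$ and the parts $x^\pm$ are taken componentwise, and $|x|=\sum|x_i|$. Let $D_t\in\mathbb R^d$ be the cumulative demand up to time $t$. We consider two models.

*Continuous review.* $D$ is a Lévy process. Orders may be placed at stopping times, finitely many in a bounded interval.

*Periodic review.* $D_t=\xi_1+\dots+\xi_{\lfloor t\rfloor}$, where the vectors $\xi_n$ are independent and identically distributed. Order epochs and horizons are integers.

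In both models $\mu=ED_1$ is finite and $\mu_i>0$ for each $i$. The items may be dependent in any way, and negative demands (returns) are allowed.

An order is any real vector $q\ge0$. It is delivered at once, and unfilled demand is backlogged. If $Q_t$ is the amount ordered in $[0,t)$, the stock is
$$X_t=x+Q_t-D_t.$$

An order costs $K(q)+c\cdot q$, where $c\ge0$. The set-up cost $K(q)$ depends only on the set $\{i:q_i>0\}$. As a function of this set it is non-decreasing, subadditive, zero on the empty set and positive otherwise.

Holding and shortage costs accrue at the rate $h(X_t)\ge0$, where
$$h(x)=h_0(x)+\sum_{i=1}^d h_i(x_i).$$
We assume that $h_0,\dots,h_d$ are Lipschitz, that $h_0$ has a uniformly continuous gradient, and that for some $\alpha,\beta>0$,
$$\partial_ih\ge\alpha\ \text{ where } x_i>\beta,\qquad \partial_ih\le-\alpha\ \text{ where } x_i<-\beta.\tag{3.1}$$
Here and below, a bound on $\partial_i$ is meant almost everywhere on each line parallel to the unit vector $e_i$. Convexity is not required. The usual case is $h_0=0$ with positive linear holding and shortage costs. Let $\Lambda$ be a Lipschitz constant of $h$, and note that $h(x)\ge\alpha(|x|-d\beta)$.

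Let $V_T(x)$ be the infimum of the total expected cost over $[0,T)$, with no terminal cost.

**Theorem 2.** *Under continuous review the following are equivalent.*

*(i) $E|D_1^-|^3<\infty$.*

*(ii) There is a constant $\gamma$ such that $V_T(x)-\gamma T$ has a finite limit as $T\to\infty$, uniformly for $x$ in bounded sets.*

*(iii) For some $x$ and some constant $\gamma$, $V_T(x)-\gamma T$ remains bounded as $T\to\infty$.*

**Theorem 3.** *Under periodic review (i)–(iii) are equivalent, provided that either $P\{|\xi_1|<\varepsilon\}>0$ for every $\varepsilon>0$, or $P\{\xi^i_1>z\text{ for all }i\}>0$ for every $z$.*

The constant $\gamma$ is the minimal average cost (remark 3.1). Clearly (ii) implies (iii). Parts A–D below prove that (i) implies (ii), and part E proves that (iii) implies (i).

### A) The finite horizon model.

Put $v_T(x)=V_T(x)+c\cdot x-c\cdot\mu T$. This is the minimal cost when the purchase costs are replaced by the terminal cost $c\cdot X_T$. We use this form from now on.

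For $0<\Delta\le1$, a *$\Delta$-policy* orders only at the reviews $0,\Delta,2\Delta,\dots$. Let $v_T^\Delta$ be the minimal cost over these policies. Under periodic review we always take $\Delta=1$, so that $v^\Delta=v$.

Using the same orders from different initial stocks shows that $v_T^\Delta$ is Lipschitz. Since $K$ is lower semicontinuous and $h(x)\to\infty$ as $|x|\to\infty$, backward induction gives an optimal Markov $\Delta$-policy. By subadditivity,
$$v_T^\Delta(x)\le K(y-x)+v_T^\Delta(y)\qquad\text{for }y\ge x,\tag{3.2}$$
with equality if that policy orders up to $y$ at time $0$. Furthermore,
$$v_T^\Delta\ge v_T,\quad\text{and under continuous review}\quad \lim_{\Delta\to0}v_T^\Delta(x)=v_T(x).\tag{3.3}$$

To prove the limit relation, take a policy with finite expected cost. Postpone each order to the next review, dropping it if that review is not before $T$. Neither the set-up costs nor the terminal cost increase. The new stock lies between $x-D_t$ and $X_t$, and tends to $X_t$ as $\Delta\to0$. The holding costs therefore converge by dominated convergence.

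Define $M_i=\sup_{t\ge0}(\frac12\mu_it-D^i_t)$, so that
$$D_t^i\ge\tfrac12\mu_it-M_i.\tag{3.4}$$

**Lemma 1.** *For $k=1,2$, if $E|D_1^-|^{k+1}<\infty$, then $EM_i^k<\infty$ for all $i$.*

The proof is in the appendix. In the next lemma the constants do not depend on $x$, $T$ or $\Delta$. The letter $C$ denotes a constant whose value may change.

**Lemma 2.** *Suppose $E|D_1^-|^2<\infty$. There are $C,U,\kappa>0$ such that:*

*(a) $|\partial_iv_T^\Delta(x)|\le C(1+x_i^+)$, and $\partial_iv_T^\Delta(x)\ge\kappa\min(x_i,T)$ where $x_i>U$.*

*(b) The optimal $\Delta$-policy never orders an item up to a level above $U$.*

*If (i) holds, there is also an integer $t_0\ge1$ such that for $T\ge t_0$:*

*(c) $|v_T^\Delta(x)-v_T^\Delta(0)|\le C(1+|x^+|^2)$.*

*(d) Under the optimal $\Delta$-policy, $E|X_r^-|\le C$ for $t_0\le r\le T$.*

**Proof.** Let $R$ be the optimal $\Delta$-policy for $(x,T)$, with stock $X$ and cumulative orders $Q$. Write $v=v_T^\Delta$.

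Let $z\ge0$. Starting from $x+z$, use the cumulative orders $(Q_t-z)^+$. The set-up costs do not increase. The stock is $X_t+Z_t$, where $Z_t=(z-Q_t)^+$. As long as $Z^i_t>0$, its $i$-th component equals $x_i+z_i-D^i_t$. Changing one coordinate at a time and using (3.1), we get
$$v(x+z)-v(x)\le\sum_iE\Big[c_iZ_T^i-\alpha\int_0^TZ_t^i\,dt+(\alpha+\Lambda)\int_0^\infty\min\{z_i,(x_i+z_i+\beta-D_t^i)^+\}\,dt\Big].\tag{3.5}$$

(a) Let $\tau$ be the first time $R$ orders item $i$, with $\tau=T$ if it never does. Take $z=\varepsilon e_i$ with $0<\varepsilon\le1$. By (3.4), (3.5) and lemma 1,
$$v(x+\varepsilon e_i)-v(x)\le C\varepsilon(1+x_i^+)-\alpha\varepsilon E\tau.$$
For $\varepsilon=1$, this and (3.2) give $E\tau\le C(1+x_i^+)$.

Starting from $x-\varepsilon e_i$, we may follow $R$ and make up the deficit at $\tau$, if $\tau<T$. Hence $v(x-\varepsilon e_i)-v(x)\le\Lambda\varepsilon E\tau$. This proves the first bound.

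Now let $x_i>\beta+2$, and put $\sigma=\min(T,\inf\{t:X^i_t\le\beta+1\})$. Starting from $x-\varepsilon e_i$, place the orders of $R$ before the first review $\sigma'\ge\sigma$, and act optimally from $\sigma'$ on. Compare this policy with $R$.

- Before $\sigma$ it saves at least $\alpha\varepsilon$ per unit time.
- If $\sigma<T$, it loses at most $\Lambda\varepsilon$ between $\sigma$ and $\min(\sigma',T)$.
- If $\sigma'<T$, its expected loss afterwards is at most $C\varepsilon(1+(X^i_{\sigma'})^+)$, by the first bound. Here $X^i_{\sigma'}\le\beta+1+|D_{\sigma'}-D_\sigma|$.
- If $\sigma'\ge T$, its terminal cost is no larger.

Therefore
$$v(x-\varepsilon e_i)-v(x)\le\varepsilon\,(C\,P\{\sigma<T\}-\alpha E\sigma).\tag{3.6}$$

Let $f(z)=\sqrt{1+z^2}-1$. Since $f'$ and $f''$ are bounded and $E|D_1|<\infty$, Dynkin's formula gives $Ef(D^i_\sigma)\le CE\sigma$. Under periodic review $\sigma$ is an integer, and the same bound follows by summing increments.

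On $\{\sigma<T\}$ we have $D_\sigma^i\ge x_i-\beta-1$. Thus
$$(x_i-\beta-2)P\{\sigma<T\}\le CE\sigma,\qquad T\,P\{\sigma=T\}\le E\sigma.$$
By the first inequality, the right side of (3.6) is at most $-\frac12\alpha\varepsilon E\sigma$ for large $x_i$. The two together give $(C+1)E\sigma\ge\min(x_i-\beta-2,T)$. This proves the second bound.

(b) Suppose $R$ orders from $x$ up to $y$, with $y_i>\max(x_i,U)$. For small $\varepsilon$, (a) and (3.2) give
$$v(x)=K(y-x)+v(y)>K(y-\varepsilon e_i-x)+v(y-\varepsilon e_i)\ge v(x),$$
a contradiction. The same argument applies at every review.

(c) Choose $t_0\ge2\max_i c_i/\alpha$, and take $z=x^-$ in (3.5). The last integral there is at most $(\beta+M_i)^2/\mu_i$. Since $Z$ is non-increasing, $c_iZ^i_T\le\frac\alpha2\int_0^TZ^i_t\,dt$. Together with (3.2) this yields
$$-C\le v(x^+)-v(x)\le C-\frac\alpha2E\int_0^T|Z_t|\,dt.\tag{3.7}$$
Now (c) follows from (a).

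(d) By (3.7), $E|Z_r|\le C$ for $1\le r\le T$. Since $X_r^-\le Z_r+D_r^+$, assertion (d) holds for $r\le t_0+1$, whatever the initial stock. For larger $r$, condition on the state at the last review not later than $r-t_0$. ∎

### B) Verification of assumptions 1–3.

Assume (i). If a policy never orders above $U$, then
$$X_r^i\le\max\Big\{x_i-D_r^i,\ U+\sup_{a\le r}(D_a^i-D_r^i)\Big\}.\tag{3.8}$$
By time reversal, the supremum is stochastically smaller than $M_i$. So for fixed $x$ the variables $|X_r^+|^2$ are uniformly integrable, over all $r$ and all such policies. Also
$$E|X_r^+|\le C+e(x,r),\qquad\text{where } e(x,r)=\sum_iE(x_i+M_i-\tfrac12\mu_ir)^+\tag{3.9}$$
decreases to zero as $r\to\infty$.

Truncating a policy gives $v_T^\Delta\le v_{T+s}^\Delta+c\cdot\mu s$. Extending the optimal policy without further orders gives $v_{T+s}^\Delta\le v_T^\Delta+Cs(1+E|X_T|)$ for $0\le s\le1$. By lemma 2(d) and (3.9),
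$$|v_{T+s}^\Delta(x)-v_T^\Delta(x)|\le Cs(1+e(x,T))\qquad\text{for }T\ge t_0,\ s\ge0.\tag{3.10}$$

Hence the convergence in (3.3) is locally uniform in $(T,x)$ for $T\ge t_0$. The functions $v_T$ inherit (3.2), (3.10) and lemma 2(a), (c). This proves assumption 1.

Take $x_0=0$ and $w(x)=C(1+|x^+|^2)$. Let $J_r$ be the expected set-up, holding and shortage cost in $[0,r)$. Let $\mathcal P(x,r)$ consist of the $\Delta$-policies, with $r/\Delta$ an integer, for which $J_r$ and $Ew(X_r)$ are finite. Let $\mathcal P_0(x,r)$ consist of those which never order above $U$ and which, if $r\ge t_0$, satisfy the bound on $E|X_r^-|$ in lemma 2(d).

For $r/\Delta$ an integer, backward induction gives
$$v^\Delta_{t+r}(x)=\min_R\{J_r(x,R)+E_Rv^\Delta_t(X_r)\},\tag{3.11}$$
where $R$ runs through the $\Delta$-policies. By lemma 2 the minimum is attained in $\mathcal P_0(x,r)$. Under periodic review this is (2.1).

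Under continuous review, (3.3) and (3.11) give the inequality $\ge$ in (2.1), even with $\mathcal P_0$ in place of $\mathcal P$. For the inequality $\le$, fix a $\Delta$-policy in $\mathcal P(x,r)$, apply (3.11) with $\Delta/k$, and let $k\to\infty$, using dominated convergence. This proves assumption 2.

Tightness follows from (3.9), from the definition of $\mathcal P_0$ when $r\ge t_0$, and from $X_r\ge x-D_r$ when $r<t_0$. Once $r\ge t_0$ and $e(x,r)\le1$, the expectation $E|X_r|$ is bounded by a constant independent of $x$. So a large ball serves as $B_0$. This proves assumption 3.

Each function $u(s,\cdot)$, $u\in\Omega$, satisfies (3.2) and the first bound in lemma 2(a). In particular, for $(u,x)\in\Gamma$ and $y\ge x$,
$$u(0,x)\ge K(y-x)+u(0,y)\quad\text{implies}\quad p[u,y]=p[u,x]\ \text{ and }\ (u,y)\in\Gamma.\tag{3.12}$$
Indeed, the hypothesis and (3.2) give $p[u,x]\le p[u,y]$, and theorem 1(a) applies.

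By theorem 1(c), it remains to find a point of $\Gamma$ with zero profile. Then (ii) holds with $\gamma=g+c\cdot\mu$.

### C) Continuous review.

The following lemma is in the spirit of the support theorems of [12, 18]. A proof is given in the appendix.

**Lemma 3.** *For each Lévy process $D$ in $\mathbb R^d$ there is a vector $b$ such that $P\{\sup_{t\le1}|D_t-bt|<\delta\}>0$ for all $\delta>0$.*

*Step 1. A point of $\Gamma$ near which it does not pay to order.*

Take $(u,x)\in\Gamma$. If the hypothesis of (3.12) holds for some $y\ne x$ with $x\le y\le x\vee U$, replace $x$ by $y$ and repeat. The points remain in the original compact box, and each move lowers $u(0,\cdot)$ by at least $\min_iK(e_i)>0$. So we arrive at a point $(u,y)\in\Gamma$ with
$$u(0,y)<K(y'-y)+u(0,y')\qquad\text{for }y\le y'\le y\vee U,\ y'\ne y.$$

There is then an $\eta\in(0,1)$ such that
$$u(-a,x')+\eta\le K(y'-x')+u(-a,y')\tag{3.13}$$
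whenever $0\le a\le\eta$, $|x'-y|\le\eta$, $x'\le y'\le x'\vee U$ and $y'\ne x'$.

Otherwise, take counterexamples with $\eta\to0$. Pass to a subsequence along which $y'$ converges to some $y''$ and the set of ordered items is fixed, with set-up cost $K_0>0$. In the limit, $u(0,y)\ge K_0+u(0,y'')$. Hence $y''\neq y$. Since $K(y''-y)\le K_0$, this contradicts the choice of $y$.

*Step 2. The profile is carried along a line segment.*

Put $r_1=\eta/(1+2|b|)$. We claim that
$$p[u_r,y-br]=p[u,y]\quad\text{and}\quad(u_r,y-br)\in\Gamma\qquad\text{for }0<r\le r_1.\tag{3.14}$$

Fix $r$, and let $t_k$ be as in (2.2). Choose $\Delta_k$, with $r/\Delta_k$ an integer, so small that (2.2) also holds locally uniformly with $v^{\Delta_k}$ in place of $v$. Let $R_k\in\mathcal P_0(y,r)$ be the restriction to $[0,r)$ of the optimal $\Delta_k$-policy for $(y,t_k)$. By (3.3) and (3.11),
$$J_r(y,R_k)+E_{R_k}v_{t_k-r}(X_r)\le v^{\Delta_k}_{t_k}(y).$$
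By tightness and uniform integrability, $R_k$ is therefore minimizing in (2.3) for $s=0$.

Let $0<\delta\le\eta/2$ and $A=\{\sup_{t\le r}|D_t-bt|<\delta\}$. For large $k$, the policy $R_k$ places no order on $A$. Indeed, a first order would be placed within distance $\eta$ of $y$ and would give equality in (3.2), contrary to (3.13).

Thus $X_r=y-D_r$ on $A$. By theorem 1(b), for each $s$,
$$p[u_r,y-D_r](s)=p[u,y](s)\qquad\text{almost surely on }A.$$
By lemma 3, $P(A)>0$. Letting $\delta\to0$ and using continuity, we obtain the equality in (3.14). The membership follows from theorem 1(a).

*Step 3. On $\Gamma$, the marginal cost in the direction $b$ does not depend on the horizon.*

Call $x$ *regular* if, for each $i$ with $b_i\ne0$, almost surely $h_i$ is differentiable at $x_i-D_t^i$ for almost all $t$. We claim that if $(u',x)\in\Gamma$ and $x$ is regular, then for all $s,s'$,
$$\limsup_{\varepsilon\downarrow0}\frac1\varepsilon\big\{u'(s,x+\varepsilon b)-u'(s,x)+u'(s',x-\varepsilon b)-u'(s',x)\big\}\le0.\tag{3.15}$$

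Fix $r\ge t_0$, and let $2\varepsilon|b|\le1$. By theorem 1(b), there is one sequence $R_k\in\mathcal P_0(x,r)$ which is minimizing in (2.3) for both $u'(s,x)$ and $u'(s',x)$. Let $X$ and $Q$ belong to $R_k$, and define
$$Z^i_t=\operatorname{sign}(b_i)\,(\varepsilon|b_i|-Q_t^i)^+.$$

The processes $X\pm Z$ are stock processes starting from $x\pm\varepsilon b$. Their cumulative orders are
$$Q^i_t\mp\operatorname{sign}(b_i)\min(Q^i_t,\varepsilon|b_i|).$$
These are non-decreasing, and increase only when $Q^i$ does. They thus define policies in $\mathcal P(x\pm\varepsilon b,r)$ whose set-up costs do not exceed those of $R_k$.

By (2.3), the expression in braces in (3.15) is at most $\limsup_k(H_k+F_k)$, where
$$H_k=E\int_0^r\{h(X_t+Z_t)+h(X_t-Z_t)-2h(X_t)\}\,dt,$$
$$F_k=E|u'(s-r,X_r+Z_r)-u'(s-r,X_r)|+E|u'(s'-r,X_r-Z_r)-u'(s'-r,X_r)|.$$

Consider $H_k$. The contribution of $h_0$ is $o(\varepsilon)$ uniformly in $k$, because its gradient is uniformly continuous. If $Z_t^i\ne0$, then $Q^i_t<\varepsilon|b_i|$. The three points $X^i_t$ and $X_t^i\pm Z_t^i$ then lie within $2\varepsilon|b_i|$ of $x_i-D^i_t$, a point which does not depend on the policy.

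Where $h_i$ is differentiable at that point, its second difference is $o(\varepsilon)$ uniformly in $k$. It is always at most $C\varepsilon$ in absolute value. By regularity and dominated convergence, $\sup_k|H_k|=o(\varepsilon)$ for fixed $r$.

Next, the first bound in lemma 2(a) gives
$$F_k\le C\varepsilon\sum_i\Big(P\{X_r^i\le x_i+1-D_r^i\}+E(x_i+1-D_r^i)^+\Big).$$
By (3.4) and $E|X_r^-|\le C$, the sum tends to zero as $r\to\infty$, uniformly over $\mathcal P_0(x,r)$. Letting first $\varepsilon\to0$ and then $r\to\infty$ proves (3.15).

*Step 4. Conclusion.*

A Lipschitz function on the line is differentiable almost everywhere. So, by Fubini's theorem, $y-br$ is regular for almost all $r\in(0,r_1)$.

Fix $s$ and $s'$. The Lipschitz functions $r\mapsto u(s,y-br)$ and $r\mapsto u(s',y-br)$ are differentiable almost everywhere. By (3.14) we may apply (3.15) at $(u_r,y-br)$, with the times $s+r$ and $s'+r$ in either order. It follows that the two derivatives agree almost everywhere. Hence
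$$u(s,y-br)-u(s',y-br)=u(s,y)-u(s',y)\qquad\text{for all }s,s'\text{ and }0\le r\le r_1.$$

In particular $p[u_r,y-br]=p[u_r,y]$. By (3.14) and (2.4), every $r\in(0,r_1]$ is a period of $u(\cdot,y)$. This function is therefore constant, and $p[u,y]\equiv0$. So (i) implies (ii) in theorem 2.

### D) Periodic review.

For $r=1$, equation (2.3) reads
$$u(s,x)+g=\min_{x\le y\le x\vee U}\{K(y-x)+h(y)+Eu(s-1,y-\xi_1)\}.\tag{3.16}$$
Take $(u,x)\in\Gamma$, and let $y$ attain the minimum for $s=0$. By theorem 1(b) and continuity,
$$p[u_1,y-z]=p[u,x]\qquad\text{for all } z\text{ in the support of }\xi_1.\tag{3.17}$$

Suppose first that $0$ is in the support. By (3.16), $u(0,x)\ge K(y-x)+u(0,y)$. Hence (3.12) and (3.17) give $p[u_1,y]=p[u,y]=p[u,x]$. This profile vanishes by (2.4).

Suppose next that all demands can be arbitrarily large at once. The expectation in (3.16) is bounded, uniformly in $s$ and $y\le U$, while $h(y)\ge\alpha(|y|-d\beta)$. So there is an $L<0$ such that, for initial stocks $x'\le0$, every minimizer in (3.16) has all its components above $L$.

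Put $\ell=(L,\dots,L)$. From any $x'\le\ell$ all items are ordered, and therefore $u(s,x')=u(s,\ell)$. Choosing $z$ large in (3.17) gives $p[u_1,\ell]=p[u,x]$, so that $(u_1,\ell)\in\Gamma$. Repeating the argument from this point gives $p[u_2,\ell]=p[u_1,\ell]$. This profile vanishes by (2.4).

In both cases (i) implies (ii) in theorem 3.

### E) Necessity of the moment condition.

In either model, suppose that $v_T(x)-gT$ remains bounded for some $x$ and $g$. In this part constants may depend on $x$.

For a large integer $T$, choose $\Delta$, with $1/\Delta$ an integer, such that $v^\Delta_{3T}(x)\le v_{3T}(x)+1$. Let $X$ be the stock under the optimal $\Delta$-policy for the horizon $3T$. The expected terminal cost is at least $c\cdot(x-3\mu T)$, so $\int_0^{3T}E|X_t|\,dt\le CT$.

Since $X_t+D_t$ is non-decreasing, $E|X_n|\le C+\int_{n-1}^{n+1}E|X_t|\,dt$. Hence
$$\frac1T\sum_{n=T}^{2T-1}E|X_n|\le C.\tag{3.18}$$
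Along a subsequence, the average of the distributions of $X_T,\dots,X_{2T-1}$ converges weakly to the distribution of a vector $Y$ with $E|Y|<\infty$.

Fix $i$, and let $\xi$ be independent of $Y$ and distributed as $D_1^i$. From $X_{n+1}\ge X_n-(D_{n+1}-D_n)$ we get $EF(Y_i-\xi)\le EF(Y_i)$ for each bounded, continuous, non-decreasing $F$. Consequently
$$P\{Y_i\le z<Y_i-\xi\}\le P\{Y_i-\xi\le z<Y_i\}\qquad\text{for all }z.$$

Choose $B>0$ with $P\{|Y_i|\le B\}\ge\frac12$. Multiplying by $z^k$ and integrating over $z>0$ gives
$$\tfrac12\int_B^\infty z^kP\{\xi^->z+B\}\,dz\le E(Y_i^+)^k\,E\xi^+.\tag{3.19}$$

With $k=1$ this shows that $E|D_1^-|^2<\infty$. So lemma 2(a) applies, and for $t\ge T$ it yields
$$v_t^\Delta(y)-v_t^\Delta(x)\ge\frac\kappa2\sum_i\min(y_i^+,T)^2-C(1+|y|).$$

On the other hand, let $T\le n<2T$. The expected cost incurred before time $n$ is at least $v_n(x)-c\cdot EX_n$. By (3.3), (3.11) and the hypothesis,
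$$E\{v^\Delta_{3T-n}(X_n)-v^\Delta_{3T-n}(x)\}\le v_{3T}(x)+1-v_n(x)-v_{3T-n}(x)+c\cdot EX_n\le C(1+E|X_n|).$$

Combine the last two inequalities, average over $n$, and use (3.18) and Fatou's lemma. This gives $E(Y_i^+)^2<\infty$. Now (3.19) with $k=2$ gives (i). This completes the proofs of theorems 2 and 3. ∎

*Remark 3.1. Rolling horizons.* Suppose (i) and (ii) hold, and fix an integer $r\ge t_0$. With $1/\Delta$ an integer, follow the optimal $\Delta$-policy for the horizon $T+r$ during $r$ time units, and then start afresh. Summing (3.11) over successive intervals shows that the long-run average expected cost is at most
$$\gamma+\frac1r\sup_nE\big|v^\Delta_{T+r}(X_{nr})-v^\Delta_T(X_{nr})-gr\big|.$$

By (3.8) and lemma 2(d), the $X_{nr}$ are tight and the $w(X_{nr})$ are uniformly integrable, uniformly in $n,T,\Delta$. So the last term tends to zero when first $\Delta\to0$ (under continuous review) and then $T\to\infty$. No policy has an average cost below $\gamma$, because $V_T/T\to\gamma$. Thus $\gamma$ is the infimum of the average cost, and the rolling horizon procedure approaches it.

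*Remark 3.2. The two models differ.* Take one item with deterministic demand of one unit per unit time, $h(x)=|x|$, set-up cost $2$ and $c=0$.

Under periodic review the least cost of an order cycle of $m$ periods is $2+\lfloor m^2/4\rfloor$. Hence $V_n(-3)-\frac43n$ is zero when $3$ divides $n$, and at least $\frac13$ otherwise. So theorem 3 needs some condition on the demand beyond (i).

Under continuous review the least cost of a cycle of length $m$ is $2+m^2/4$. For $T\ge1$,
$$V_T(-3)-\sqrt2\,T=\min_{n\ge1}\frac{(T-2\sqrt2\,n)^2}{4n}.$$
The optimal stock is again periodic, yet this difference tends to zero. Its peaks are of order $1/T$, so the convergence in theorem 2 need not be geometric.

## Appendix.

We first prove the assertions of section 2, and then lemmas 1 and 3.

**Lemma 4.** *Under assumptions 1–3, $v_t(x_0)-gt$ is bounded for some $g$. The set $\Omega$ is non-empty, compact and invariant under time translation. Each $u\in\Omega$ satisfies (2.3), with $\mathcal P$ or with $\mathcal P_0$, and*
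$$|u(s,x)|\le C+w(x),\qquad|u(s,x)-u(s',x)|\le N|s-s'|.$$

**Proof.** Let $a(r)$ be the infimum of $J_r(x_0,R)$ over $\mathcal P_0(x_0,r)$. By assumptions 2 and 3,
$$|v_{t+r}(x_0)-v_t(x_0)-a(r)|\le C\qquad\text{for all }t,r.$$
So the locally bounded function $f(r)=v_{t_0+r}(x_0)-v_{t_0}(x_0)$ satisfies $|f(r+r')-f(r)-f(r')|\le2C$. Fekete's lemma, applied to $2C+f$ and $2C-f$, gives a $g$ with $|f(r)-gr|\le2C$.

The assertions on $\Omega$ and the two bounds now follow from assumptions 1 and 2 and the Arzelà–Ascoli theorem.

The inequality $\le$ in (2.3) follows from (2.1) by dominated convergence. By assumption 3, if $f_k\to0$ locally uniformly and $|f_k|\le C(1+w)$, then for each $x$,
$$\sup_r\ \sup_{R\in\mathcal P_0(x,r)}E_R|f_k(X_r)|\to0.\tag{1}$$
Hence we may pass to the limit in the infimum over $\mathcal P_0$. This gives equality in (2.3). ∎

**Proof of theorem 1.** Let $\rho$ be the probability measure on the time axis with density proportional to $e^{-(N+1)|s|}$, with respect to Lebesgue or counting measure. Define
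$$\Psi(u,x)=\int\exp\{p[u,x](s)\}\,\rho(ds).$$
By lemma 4, $\Psi$ is bounded and continuous on $\Omega\times I$. Let $\Psi^*$ be its supremum, and let $\Gamma$ be the set where this supremum is attained.

Suppose $R$ attains the infimum in (2.3) for $s=0$ to within $\varepsilon$. Using the same policy for an arbitrary $s$ and subtracting, we find
$$E_R\,p[u_r,X_r](s)\ge p[u,x](s)-\varepsilon.\tag{2}$$
By Jensen's inequality, $E_R\Psi(u_r,X_r)\ge e^{-\varepsilon}\Psi(u,x)$.

Choose $r$ as in the last part of assumption 3, take $R$ in $\mathcal P_0(x,r)$, and let $\varepsilon\to0$. Then
$$\Psi(u,x)\le\tfrac12\max_{\Omega\times B_0}\Psi+\tfrac12\Psi^*\qquad\text{for all }(u,x).$$
So $\Psi^*$ is attained on $\Omega\times B_0$, and $\Gamma$ is non-empty.

(a) Profiles are continuous and $\rho$ has full support. A profile which dominates $p[u,x]$ and differs from it would therefore give a value of $\Psi$ above $\Psi^*$. Equal profiles give equal values of $\Psi$.

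(b) Let $R_k$ be optimal to within $\varepsilon_k\to0$, and put $d(s)=p[u_r,X_r](s)-p[u,x](s)$. By (2) and $\Psi\le\Psi^*=\Psi(u,x)$,
$$\int e^{p[u,x](s)}\,E_{R_k}\big[e^{d(s)}-1-d(s)\big]\,\rho(ds)\le\varepsilon_k\Psi^*\to0.$$

The function $e^z-1-z$ is non-negative, and bounded away from zero outside each neighbourhood of $0$. Since $d$ is $2N$-Lipschitz, it follows that $d(s)\to0$ in probability for every $s$. As $|d(s)|\le2N|s|$, also $E_{R_k}|d(s)|\to0$. Finally,
$$J_r+E_{R_k}u(s-r,X_r)=J_r+E_{R_k}u(-r,X_r)+p[u,x](s)+E_{R_k}d(s)\to u(s,x)+gr.$$

(c) In this case $\Psi^*=1$. Take any $(u',y)\in\Omega\times I$, and put $F(s)=e^{u'(s,y)}$. Applying $\Psi\le1$ to all translates of $u'$ gives $\rho*F\le F$.

For our $\rho$, the second derivative of $\rho*F$ (in discrete time, its second difference) is a positive multiple of $\rho*F-F$. Thus $\rho*F$ is concave and bounded, hence constant, and then $F=\rho*F$. So no member of $\Omega$ depends on $s$.

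Let $v=\lim_k(v_{t_k}-gt_k)$ be one such member. By (2.3) it satisfies the stated equation. Comparing this with (2.1), we obtain for all $r$
$$|v_{t_k+r}(y)-g(t_k+r)-v(y)|\le\sup_{R\in\mathcal P_0(y,r)}E_R|v_{t_k}(X_r)-gt_k-v(X_r)|.$$
By (1), the right side tends to zero uniformly in $r$. Hence $v_t-gt\to v$ pointwise, and by assumption 1 the convergence is locally uniform. ∎

**Proof of lemma 1.** We use a theorem of Kiefer and Wolfowitz [11]. If the steps of a random walk have a finite negative mean and their positive part has a finite moment of order $k+1$, then the supremum of the walk has a finite moment of order $k$. This settles periodic review.

Under continuous review, put $\eta_n=\sup_{0\le a\le1}\{\mu_ia-(D^i_{n+a}-D^i_n)\}$. Doob's inequality gives $E\eta_0^{k+1}<\infty$. We have
$$M_i\le\sup_n(\tfrac34\mu_in-D^i_n)+\sup_n(\eta_n-\tfrac14\mu_in)^+.$$
The first term has a finite $k$-th moment by [11]. The $k$-th moment of the second is at most $\sum_nE\{(\eta_0-\frac14\mu_in)^+\}^k<\infty$. ∎

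**Proof of lemma 3.** Let $\nu$ be the Lévy measure of $D$. Write $D_t$ as the sum of a drift $a_0t$, a possibly degenerate Brownian motion $W_t$, the compensated jumps of size at most $1$, and the larger jumps.

The vectors $\lambda$ with $\int_{|z|\le1}|\lambda\cdot z|\,d\nu<\infty$ form a linear space. Choose $m\in\mathbb R^d$ such that $\lambda\cdot m=\int_{|z|\le1}\lambda\cdot z\,d\nu$ on this space, and put $b=a_0-m$.

Fix $0<\varepsilon<1$. Consider the Borel functions $\varphi$ with $|\varphi|\le1$ which equal $1$ for $|z|>\varepsilon$ and vanish near $0$. The vectors $m(\varphi)=\int_{|z|\le1}z\varphi\,d\nu$ form a convex set. For every $\lambda\in\mathbb R^d$,
$$\sup_\varphi\lambda\cdot m(\varphi)=\int_{\varepsilon<|z|\le1}\lambda\cdot z\,d\nu+\int_{|z|\le\varepsilon}|\lambda\cdot z|\,d\nu\ \ge\ \lambda\cdot m,$$
the supremum being infinite outside the linear space above. By the separation theorem, there is a $\varphi$ with $|m(\varphi)-m|<\varepsilon$.

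Change the jump intensity from $\nu$ to $(1-\varphi)\nu$. This affects only a compound Poisson part of $D$, and the new law on $[0,1]$ is absolutely continuous with respect to the old one. Under the new law,
$$D_t=(a_0-m(\varphi))t+W_t+S_t,$$
where $S$ is a martingale independent of $W$, with $E|S_1|^2\le C\int_{|z|\le\varepsilon}|z|^2\,d\nu$.

Take $\varepsilon<\delta/3$ so small that, by Doob's inequality, $\sup_{t\le1}|S_t|<\delta/3$ with positive probability. The independent event $\sup_{t\le1}|W_t|<\delta/3$ also has positive probability. Hence $\sup_{t\le1}|D_t-bt|<\delta$ has positive probability under the new law, and therefore under the old one. ∎
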